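# The Hessian Trace Is Not Cheap: White-Box Lower Bounds for Trace Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hutchinson's estimator and its successors see a Hessian only through matrix-vector products, although the user holds the whole program that computes them. We show that reading this program does not make the trace cheap, unless the Strong Exponential Time Hypothesis (SETH) fails. For a circuit of size $s$ with $m$ inputs, the cost $sm$ of summing the diagonal has the optimal exponent at inverse-polynomial accuracy. This holds even for well-conditioned least-squares losses. The same reduction gives tight quadratic bounds for log-determinants and other spectral sums of sparse matrices, for spanning trees, and for effective resistances. It also shows that SETH implies the $k$-Cycle Hypothesis. For methods that only rearrange the chain rule, we prove an unconditional bound.

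## I. Introduction

### A. Background

Let a program with $s$ operations compute a function $f:\mathbb R^m\to\mathbb R$. Automatic differentiation returns all $m$ first derivatives in $O(s)$ operations [3]. It multiplies the Hessian $A=\nabla^2f$ by a vector at the same cost [4]. The single number
$$\operatorname{tr}(A)=\sum_{i=1}^m\frac{\partial^2f}{\partial x_i^2}$$
appears to be far more expensive. The standard exact method uses one product per coordinate, or $O(sm)$ operations. For a model with a million parameters, this is the price of about a million gradients.

This gap is the reason for using Hutchinson's estimator [1], which averages $z^TAz$ over $n$ random sign vectors $z$. For positive semi-definite $A$, a sample of size $n=O(\epsilon^{-2}\log(1/\delta))$ gives relative error $\epsilon$ with probability $1-\delta$ [5], [6]. Skorski [2] studies this sample size with Hessians from automatic differentiation as the motivating case.

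In that case the matrix is not a black box. Its computational graph is in memory, and an algorithm may process the graph in any way. For gradients, such access replaces $m$ function evaluations by a constant number. So we ask:

> **Can an algorithm that reads the program compute the Hessian trace accurately at the price of a few gradients?**

### B. Related Work

Hutch++ [7] lowers the number of products to $O(1/\epsilon)$, and XTrace [8] refines it. Lower bounds are known in query models [7], [9], [10]. They work by hiding information from the algorithm, so they do not apply when the program is visible.

Much less is known for visible inputs. Martens, Sutskever and Swersky [11] reduce matrix multiplication to computing the Hessian diagonal. This route gives at most $s^{\omega/2}$, where $\omega<2.38$ is the matrix multiplication exponent. Musco et al. [12] reduce triangle detection to accurate spectral sums. Triangles in a graph with $s$ edges can be found in time $O(s^{1.41})$ [13], so this also stops well short of $s^2$.

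The closest work is by Lincoln, Vassilevska Williams and Williams [14], who reduce cliques and hypercliques to cycles in sparse graphs. Their reduction gives exponent $3/2$ from Max-3-SAT and $2\omega/3$ from clique detection. It gives exponent $2$ for weighted graphs or for "combinatorial" algorithms. For clauses of width $k$ the exponent is $k/(k-1)$, which yields nothing under SETH. Quadratic hardness of unweighted cycle detection has since been adopted as a separate assumption, the *$k$-Cycle Hypothesis* [15], [16]. We know of no earlier derivation of it from SETH.

## II. Contribution

### A. Summary

- **A tight white-box bound.** Under SETH the answer to our question is no. Taking $m$ products is essentially optimal at high accuracy, for every polynomial relation between $m$ and $s$.
- **Explicit matrices and graphs.** The same obstruction determines the exponent for the main applications of trace estimation, namely spectral sums and counting problems on sparse inputs.
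- **One modular reduction.** We write the number of solutions of a formula in $N$ variables as the trace of a sparse network of size about $2^{N/2}$. A vertex has room for only half of an assignment. The requirement that a walk return to its start accounts for the other half.

The reduction uses Behrend's idea [17] of forcing numbers to coincide by controlling their sum and their sum of squares. Related constructions extract large diagonal tensors from matrix multiplication [18] and from cycle tensors [19]. Behrend sets also enforce consistency in a SETH reduction for Subset Sum [20]. The new step is to run this argument around a cycle, one small block of variables at a time, so that every layer stays sparse.

### B. Preliminaries

We write $[B]=\{0,\dots,B-1\}$. A *circuit* is a directed acyclic graph whose nodes are variables, integer constants, sums of any number of terms, or products of two terms. An empty sum is $0$. The *size* $s$ counts nodes and wires. All our circuits compute quadratic forms, so their Hessians are constant matrices.

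Algorithms run on a word RAM with words of logarithmic length. They may be randomized, and must succeed with probability $2/3$.

*SETH* [21], in its usual randomized form, states that for every $\eta>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\eta)N})$.

### C. Results

#### 1) Hessian Traces

**Theorem 1 (No Cheap Hessian Trace).** *Assume SETH. For every $\alpha\in(0,1]$ and $\eta>0$ there is a constant $C$ with the following property. Consider circuits of size $s$ with $m\le s^\alpha$ inputs, depth at most $C$, and constants bounded by $s^C$. Neither task below can be solved in time $O(s^{1+\alpha-\eta})$.*

*(a) Approximate the Hessian trace to relative error $s^{-C}$, when the circuit is a sum of squares of linear forms and its Hessian has condition number at most $2$.*

*(b) Decide whether the Hessian trace is zero, when the circuit computes a possibly indefinite quadratic form.*

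In the hard instances all numbers have $O(\log s)$ bits. Hence $m$ Hessian-vector products give the exact trace in time $O(s^{1+\alpha})$, and the exponent is tight. The same instances are hard for the Hessian diagonal, the divergence of a vector field, and the Frobenius norm of a Jacobian. Part (b) rules out every multiplicative approximation once semi-definiteness is dropped.

**Corollary 1 (Polynomial Dependence on Accuracy).** *Assume SETH. For every $\eta>0$ there is a $c>0$ such that no algorithm, given a circuit with positive semi-definite Hessian and $\epsilon>0$, approximates the trace to relative error $\epsilon$ in time $O(s^{2-\eta}\epsilon^{-c})$.*

Thus no program transformation can replace the sample size $\epsilon^{-2}$ by $\operatorname{polylog}(1/\epsilon)$, even if each sample may cost $s^{1.99}$.

#### 2) Sparse Matrices and Graphs

**Theorem 2 (Spectral Sums).** *Assume SETH. Let $\eta>0$, and let $g$ be real-analytic near $1$ and not a polynomial there. There is a constant $C$ such that none of the following can be computed to additive error $s^{-C}$ in time $O(s^{2-\eta})$:*

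*(a) $\operatorname{tr}g(A)$, for a symmetric matrix $A$ with $s$ nonzero rational entries of $O(\log s)$ bits and with spectrum in any fixed neighbourhood of $1$;*

*(b) the logarithm of the number of spanning trees of a connected simple unweighted graph with $s$ edges;*

*(c) the effective resistances of all edges of such a graph.*

Part (a) covers $\log\det A$, $\operatorname{tr}A^{-1}$, $\operatorname{tr}e^A$ and $\operatorname{tr}(A\log A)$. In all three parts the exponent $2$ is attained. For (a) with a small neighbourhood, apply a Taylor polynomial of degree $O(\log s)$ to each coordinate vector. For (b) and (c), call a nearly-linear-time Laplacian solver [22] once per pivot or edge.

**Theorem 3 (SETH Implies the $k$-Cycle Hypothesis).** *Assume SETH. For every $\eta>0$ there is an $\ell$ such that cycles of length $\ell$ cannot be detected in time $O(s^{2-\eta})$ in unweighted graphs with $s$ edges, directed or undirected. The girth of a directed graph cannot be approximated within a factor smaller than $2$ in that time.*

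#### 3) Weakening and Removing the Hypothesis

The reduction is not specific to CNF formulas. It also applies to the much weaker branching-program form of SETH [23].

**Theorem 4 (Branching Programs).** *Let $0<\eta<1$. Suppose that one can decide in time $O(s^{2-\eta})$ whether a quadratic form, given by a circuit of size $s$, has Hessian trace zero. Then satisfiability of branching programs, and hence of Boolean formulas, of size $2^{o(N)}$ on $N$ variables can be decided in time $O(2^{(1-\eta/4)N})$.*

Finally, consider a layered linear network with $m$ inputs, $m$ outputs and an indeterminate weight on each edge. Let $M(\theta)$ be its input-output matrix. The Hessian trace of $\frac12x^TM(\theta)x$ is $\operatorname{tr}M(\theta)$.

A *chain-rule computation* is a straight-line program of binary additions and multiplications that starts from the weights and positive rational constants. This covers forward mode, reverse mode and all mixed elimination orders [24].

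**Theorem 5 (Unconditional Bound).** *For all integers $h,R\ge1$ there is a network with $m=2^h$ inputs and $s=4Rmh$ edges on which every chain-rule computation of $\operatorname{tr}M(\theta)$ uses at least*
$$\frac{sm}{4\log_2m}-1$$
*additions.*

### D. Comparison with Related Work

Table I lists exponents of $s$, with no restriction on $m$. A lower-bound entry of $2$ means that every smaller exponent is excluded.

| Problem | Upper bound | Earlier reductions | **This work (SETH)** |
|---|---|---|---|
| Hessian trace or diagonal | $2$ | at most $\omega/2$, for the diagonal [11] | $\mathbf 2$ |
| Accurate sparse spectral sums | $2$ | at most $1.41$ [12] | $\mathbf 2$ |
| Unweighted directed girth | $2$ | $3/2$ or $2\omega/3$ [14] | $\mathbf 2$ |

*Table I. Exponents of the running time. The earlier entries rest on other hypotheses.*

## III. Auxiliary Results

#### 1) Rings

A *ring* of length $\ell\ge3$ is a directed graph $G$ with layers $V_0,\dots,V_{\ell-1}$, in which every edge goes from some $V_i$ to $V_{i+1\bmod\ell}$. For $u,v\in V_0$, let $M_{vu}$ be the number of walks of length $\ell$ from $u$ to $v$. Then
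$$Z(G):=\operatorname{tr}M$$
is the number of directed $\ell$-cycles.

A ring can be lengthened without changing $Z(G)$. To do so, replace $V_0$ by a chain of copies, and join each vertex to its next copy.

#### 2) Streaming Programs

A *streaming program* with parameters $(d,B,R,T,W)$ takes an input $(w,\xi_1,\dots,\xi_d)$, where $w\in[R]$ and $\xi_j\in[B]^2$. It keeps a state $q\in[W]$, initially $0$, and makes $T$ passes. In pass $t\in[T]$ it visits $j=1,\dots,d$ in order and updates
$$q\leftarrow\varphi(t,j,w,\xi_j,q).$$
It accepts if the final state lies in a given set.

The next lemma is the core of the paper. There are $RB^{2d}$ inputs, but the size of the ring is governed by $RB^d$.

**Lemma 1 (Counting by a Trace).** *For every streaming program there is a ring $G$ of length $\ell=d(T+1)+2$ such that $Z(G)$ equals the number of accepted inputs. Moreover:*

- *$|V_0|=B^d$, and every other layer has $P=RW\,((T+1)B)^d\,dTB^2$ vertices.*
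- *Out-degrees are $R$ in $V_0$ and at most $B$ elsewhere. If $R=1$, in-degrees are at most $BW$.*
- *$G$ can be built with $O(\ell BP)$ evaluations of $\varphi$ and operations on vertex labels.*

**Lemma 2 (Rings from Formulas).** *Fix integers $d\ge k\ge1$ and $e\ge0$. Given a $k$-CNF formula on $N$ variables, put $B=2^{\lceil N/(2d+e)\rceil}$, so that $B^{2d+e}=\Theta(2^N)$. In time $B^{d+e+2k+3}\operatorname{poly}(N)$ one can build a ring $G$ such that $Z(G)>0$ if and only if the formula is satisfiable. Moreover:*

- *The length of $G$ depends only on $d$ and $k$, and $|V_0|=B^d$.*
- *$G$ has between $B^{d+e}$ and $O(B^{d+e+2k+2})$ vertices, and $O(B^{d+e+2k+3})$ edges.*
- *Out-degrees are $B^e$ in $V_0$ and at most $B$ elsewhere. If $e=0$, total degrees are at most $4B^{2k+1}$.*

#### 3) Monotone Computations

A polynomial is *separated* if, whenever one of its monomials divides the product of two of its monomials, it equals one of those two.

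**Lemma 3 (Schnorr [25]).** *A straight-line program of binary additions and multiplications, with positive rational constants, needs at least $p-1$ additions to compute a separated polynomial with $p$ monomials.*

## IV. Proofs

### A. Proof of Lemma 1

Write $\xi_j=(a_j,b_j)$. The walk stores $a_j$ in a register and never stores $b_j$. Whenever it needs $b_j$, it guesses a value and adds the guess to that register. We show that on a closed walk all the guesses agree.

#### 1) Construction

Let $V_0=[B]^d$. Every other layer consists of all tuples
$$(w,q,u,\sigma)\in[R]\times[W]\times[(T+1)B]^d\times[dTB^2].$$
We call $u_1,\dots,u_d$ the *registers* and $\sigma$ the *counter*. Let $\mathbf e_j$ be the $j$-th unit vector. Consecutive layers are joined by the following steps, in order. An edge is omitted if its head would be out of range.

1. **Entry.** Join $u\in V_0$ to $(w,0,u,0)$ for every $w\in[R]$.

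2. **Reading.** There is one step for each pair $(t,j)$, in the order used by the program. For every $b\in[B]$ such that $a:=u_j-tb$ lies in $[B]$, add the edge
$$(w,q,u,\sigma)\to\big(w,\ \varphi(t,j,w,(a,b),q),\ u+b\,\mathbf e_j,\ \sigma+b^2\big).$$

3. **Rewinding.** There is one step for each $j=1,\dots,d$. For every $b\in[B]$, add the edge
$$(w,q,u,\sigma)\to\big(w,\ q,\ u-Tb\,\mathbf e_j,\ \sigma-Tb^2\big).$$

4. **Exit.** Join $(w,q,u,0)$ to $u\in V_0$ whenever $q$ is accepting and $u\in[B]^d$.

There are $1+dT+d+1=\ell$ steps. Different values of $b$ give different heads, so there are no parallel edges. The sizes, out-degrees and construction time are immediate.

In a reading or rewinding step, the tail of an edge is determined by its head, by $b$, and by the previous state $q$. When $R=1$, the entry and exit steps have in-degrees at most $1$ and $W$. This gives the in-degree bound.

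#### 2) Every Accepted Input Gives a Cycle

Let $(w,(a_1,b_1),\dots,(a_d,b_d))$ be accepted. Start at $(a_1,\dots,a_d)\in V_0$, enter with $w$, and choose $b=b_j$ in every step that concerns register $j$.

Before reading step $(t,j)$, that register holds $a_j+tb_j$. The decoded symbol is therefore $(a_j,b_j)$, and $q$ follows the run of the program. The registers stay between $0$ and $(T+1)(B-1)$, and the counter stays between $0$ and $dT(B-1)^2$. So no edge of this walk was omitted.

Rewinding restores the registers and returns the counter to $0$. The exit edge then closes the cycle. Different inputs give different cycles.

#### 3) Every Cycle Comes from an Accepted Input

Take an $\ell$-cycle, and let $(a_1,\dots,a_d)$ be its vertex in $V_0$. Let $w$ be its entry value, $b_{t,j}$ its choices in the reading steps, and $b_j$ its choices in the rewinding steps.

The walk returns to its starting vertex, so
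$$\sum_{t\in[T]}b_{t,j}=Tb_j\qquad\text{for every }j.\tag{1}$$
The counter is zero at both entry and exit. Together with (1), this gives
$$0=\sum_{j}\Big(\sum_tb_{t,j}^2-Tb_j^2\Big)=\sum_{j}\sum_t(b_{t,j}-b_j)^2.$$
Hence $b_{t,j}=b_j$ for all $t$ and $j$.

Register $j$ therefore holds $a_j+tb_j$ before step $(t,j)$, and every pass reads the same symbol $(a_j,b_j)$. Since the exit edge exists, the program accepts this input. The cycle is the one built from it in the previous step. ∎

### B. Proof of Lemma 2

Add dummy variables until there are $(2d+e)\log_2B$ of them. Let $w\in[B^e]$ encode $e\log_2B$ of the variables. Split the others into $d$ equal blocks, each encoded by a symbol in $[B]^2$.

The program makes one pass for each set $S$ of $k$ blocks, so $T=\binom dk$. During that pass it stores the symbols of the blocks in $S$. At the end of the pass it checks all clauses whose variables lie in $w$ and in these blocks. If one fails, it moves to an absorbing rejecting state. Otherwise it clears its memory.

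Each clause meets at most $k$ blocks, so it is checked in some pass. Thus exactly the satisfying assignments are accepted. The program needs $W=B^{2k}+1$ states, and $\varphi$ takes time $\operatorname{poly}(N)$ once repeated clauses are removed. Now apply Lemma 1 with $R=B^e$. ∎

### C. Proof of Theorem 1

#### 1) Choice of Parameters

We may assume $\eta<\alpha$. By SETH, choose $k$ such that $k$-SAT has no algorithm with running time $O(2^{(1-\eta/4)N})$. Put
$$d=\lceil16(k+1)/\eta\rceil.\tag{2}$$
For any fixed $e$, it then contradicts SETH to build the ring of Lemma 2 and decide whether $Z(G)>0$ in total time
$$O\big(B^{(2d+e)(1-\eta/4)}\big).\tag{3}$$
Here we take $e=\lceil d/\alpha\rceil-d$, so that $d\le\alpha(d+e)\le d+1$.

#### 2) From the Ring to a Hessian

Let $m=|V_0|=B^d$. Place a variable $x_u$ at each $u\in V_0$. At every other vertex, place a node that sums its in-neighbours. Redirect the exit edges to a new copy of $V_0$, also made of sum nodes. These nodes compute the vector $Mx$.

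For part (b), take $f(x)=x^TMx$. Its Hessian is $M+M^T$, which has trace $2Z(G)$.

For part (a), the out-degree bounds show that the entries of $M$ sum to at most $\Lambda:=B^{d+e+\ell}$. They are non-negative, so $\|M\|\le\|M\|_F\le\Lambda$. Put $K=8\Lambda^2$ and
$$f(x)=\|Kx+Mx\|_2^2,\qquad A=\nabla^2f=2(KI+M)^T(KI+M).$$
The singular values of $KI+M$ lie in $[\frac78K,\frac98K]$. So $A$ has condition number at most $(9/7)^2<2$, and $\operatorname{tr}A\le4mK^2$. Expanding the trace gives
$$\frac{\operatorname{tr}A-2mK^2}{4K}=Z(G)+\frac{\|M\|_F^2}{2K}\in\Big[Z(G),\,Z(G)+\frac1{16}\Big].$$
A relative error $\epsilon\le1/(4mK)$ in $\operatorname{tr}A$ moves the left side by at most $1/4$. Rounding then recovers $Z(G)$.

#### 3) Running Time

Both circuits have depth $\ell+O(1)$, and their size satisfies
$$B^{d+e}\le s=O(B^{d+e+2k+3}).$$
In particular $m\le s^\alpha$. Since $4mK=B^{O(1)}$, we can fix a constant $C$ that bounds the depth and satisfies $4mK\le s^C$.

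From $\alpha(d+e)\le d+1$ and $d+e\ge(2d+e)/2$ we get
$$s^{1+\alpha}=O(B^{2d+e+4k+7}),\qquad s^{-\eta}\le B^{-\eta(2d+e)/2}.$$
By (2), $4k+7\le\eta(2d+e)/4$. So time $O(s^{1+\alpha-\eta})$ is within the bound (3).

The construction also fits within (3). Its exponent $d+e+2k+3$ is smaller than $(1+\alpha-\eta)(d+e+2k+3)$, and the same inequalities bound the latter by $(2d+e)(1-\eta/4)$. This contradicts SETH. ∎

### D. Proof of Corollary 1

Apply Theorem 1(a) with $\alpha=1$ and with $\eta/2$ in place of $\eta$. Put $c=\eta/(2C)$. At $\epsilon=s^{-C}$, the supposed algorithm would run in time $O(s^{2-\eta/2})$. ∎

### E. Proof of Theorem 2

Assume $\eta<1$, choose $k$ and $d$ as in (2), and take $e=0$. We will make a constant number of calls, on instances of size between $B$ and $O(B^{d+4k+4})$. By (2),
$$(d+4k+4)(2-\eta)\le2d(1-\eta/4).\tag{4}$$
So the calls and the construction of the instances fit within (3). Repeating each call a constant number of times and taking medians makes all answers accurate with probability $2/3$. It remains to decide from these answers whether $Z(G)>0$.

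Write $g(1-x)=\sum_j\gamma_jx^j$. Infinitely many coefficients are nonzero, so we may lengthen the ring to a constant length $\ell$ with $\gamma_\ell\ne0$. It has $\nu=O(B^{d+2k+2})$ vertices and degrees at most $D=4B^{2k+1}$.

#### 1) Isolating the Cycles

Let $H$ be the adjacency matrix of the underlying undirected graph. Write $H=H_0+H_1$, where $H_1$ holds the edges between $V_{\ell-1}$ and $V_0$. The matrix
$$\widetilde H=\begin{pmatrix}H_0&H_1\\H_1&H_0\end{pmatrix}$$
is also the adjacency matrix of a simple graph with degrees at most $D$. It is similar to $(H_0+H_1)\oplus(H_0-H_1)$. Therefore
$$\Delta_j:=2\operatorname{tr}H^j-\operatorname{tr}\widetilde H^j=\operatorname{tr}(H_0+H_1)^j-\operatorname{tr}(H_0-H_1)^j.$$
This is twice the number of closed walks of length $j$ that use edges of $H_1$ an odd number of times.

Such a walk winds around the ring an odd number of times, so $j\ge\ell$. If $j=\ell$, it follows a directed $\ell$-cycle, from one of $\ell$ starting points and in one of two directions. Hence
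$$\Delta_j=0\quad(j<\ell),\qquad\Delta_\ell=4\ell Z(G),\qquad|\Delta_j|\le2\nu D^j.$$

#### 2) Extracting the Coefficient

Put $Q=BD=4B^{2k+2}$. For $0<x\le1/Q$, the matrices $I-xH$ and $I-x\widetilde H$ have spectrum within $1/B$ of $1$. So for large $B$,
$$\Phi(x):=2\operatorname{tr}g(I-xH)-\operatorname{tr}g(I-x\widetilde H)=\sum_{j\ge\ell}\gamma_j\Delta_jx^j.$$

Fix an integer $J>d+(2k+2)(\ell+2)$, so that $\nu Q^{\ell+1}B^{-J}\to0$ as $B\to\infty$. Solving a Vandermonde system gives rational constants $\lambda_1,\dots,\lambda_J$ with
$$\sum_{i=1}^J\lambda_i\,i^{-j}=\begin{cases}1,&j=\ell,\\0,&\ell<j<\ell+J.\end{cases}$$
The coefficients $\gamma_j$ grow at most exponentially, and $|\Delta_j|Q^{-j}\le2\nu B^{-j}$. Therefore
$$Q^\ell\sum_{i=1}^J\lambda_i\,\Phi\Big(\frac1{iQ}\Big)=4\ell\gamma_\ell Z(G)+O(\nu Q^\ell B^{-J})=4\ell\gamma_\ell Z(G)+o(1).\tag{5}$$

Suppose each of the $2J$ traces is known up to an error $O(\nu QB^{-J})$. Then the left side of (5) is known up to $o(1)$. Since $\gamma_\ell$ is a nonzero constant, this decides whether $Z(G)>0$.

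Every instance has size $s\ge B$, so accuracy $s^{-J}$ is enough. This proves (a) with $C=J$.

#### 3) Spanning Trees and Resistances

Let $X$ be $H$ or $\widetilde H$, and let $1\le i\le J$. Add a root to the graph of $X$. Join each old vertex $v$ to the root by $p_v=2(iQ-\deg v)>0$ paths of length two, each with its own midpoint. The new graph is simple and connected, and it has $O(\nu Q)=O(B^{d+4k+4})$ edges.

Delete the root's row and column from its Laplacian. The block of the midpoints is $2I$. Eliminating this block leaves $\deg v+p_v/2=iQ$ on the diagonal, so the Schur complement is $iQI-X$. By the matrix-tree theorem, the number of spanning trees is
$$2^{\sum_vp_v}\det(iQI-X).$$
Its logarithm equals $\operatorname{tr}\log(I-X/(iQ))$ plus a known term. So (b) follows from (5) with $g=\log$.

By block inversion, the effective resistance between the root and a midpoint adjacent to $v$ is
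$$\tfrac12+\tfrac14\big((iQI-X)^{-1}\big)_{vv}.$$
Edge resistances with error $B^{-J}$ therefore give $\operatorname{tr}(I-X/(iQ))^{-1}$ with error $O(\nu QB^{-J})$. So (c) follows from (5) with $g(x)=1/x$. Take the largest of the three constants $C$. ∎

### F. Proof of Theorem 3

Assume $\eta<1$, choose $k$ and $d$ as in (2), take $e=0$, and lengthen the ring so that $\ell$ is odd. It has $O(B^{d+2k+3})$ edges. By (4), deciding whether $Z(G)>0$ in time $O(s^{2-\eta})$ would meet the bound (3). This proves the directed case.

Along an undirected $\ell$-cycle, the layer index makes $\ell$ steps of $\pm1$ whose sum is divisible by $\ell$. The sum is odd, so it equals $\pm\ell$. The cycle is thus a directed cycle of $G$, which proves the undirected case.

Finally, every directed cycle of $G$ has length divisible by $\ell$. The girth is $\ell$ if $Z(G)>0$, and at least $2\ell$ otherwise. ∎

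### G. Proof of Theorem 4

Let the branching program have $S=2^{o(N)}$ nodes. Put $d=\lceil18/\eta\rceil$ and $B=2^{\lceil N/(2d)\rceil}$. Pad the variables and split them into $d$ blocks, each encoded by a symbol in $[B]^2$.

We simulate the branching program by a streaming program whose state is the current node. On reading block $j$, it advances for as long as the queried variable lies in that block. Every pass advances at least once until a sink is reached. So $T=W=S$ and $R=1$ suffice.

Lemma 1 gives a ring, and hence a circuit for $x^TMx$, of size
$$s=O\big((BS)^{d+3}\big)\le2^{(1/2+3/(2d)+o(1))N}.$$
The last expression also bounds the construction time. The Hessian trace is nonzero exactly when the program is satisfiable. The claim follows because
$$(2-\eta)\Big(\frac12+\frac3{2d}\Big)\le1-\frac\eta2+\frac3d\le1-\frac\eta3.\qquad∎$$

### H. Proof of Theorem 5

We use cyclic windows as in [14], over single bits. The network has layers $0,\dots,2h$. The first and last layers are copies of $\{0,1\}^h$, and the others are copies of $[R]\times\{0,1\}^h$.

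An edge drops the first bit of the string and appends a new bit. The label $r\in[R]$ is chosen on leaving layer $0$, kept along the way, and dropped on entering layer $2h$. Each of the $2h$ steps has $2Rm$ edges, so $s=4Rmh$.

The monomials of $\operatorname{tr}M(\theta)$ correspond to paths from an input to the output with the same string. These paths correspond to pairs $(r,z)$, where $z$ is a binary word indexed by the integers modulo $2h$. So there are $Rm^2$ monomials.

The $i$-th edge of the path $(r,z)$ determines $r$ and the window $z_i,\dots,z_{i+h}$. Any two positions on a cycle of length $2h$ lie in a common window. Hence any two coordinates of $(r,z)$ are determined by a single edge of the path.

Suppose $(r,z)$ differs from both $(r',z')$ and $(r'',z'')$. Choose a coordinate where it differs from the first and a coordinate where it differs from the second. An edge of $(r,z)$ that determines both coordinates lies on neither of the other paths. So the monomial of $(r,z)$ does not divide the product of the other two.

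The polynomial is therefore separated. Lemma 3 gives at least $Rm^2-1=sm/(4h)-1$ additions. ∎

## V. Conclusion

Under SETH, the cheap gradient of automatic differentiation has no counterpart for the Hessian trace. At high accuracy, one product per coordinate is essentially optimal. Every subquadratic method must pay a power of $1/\epsilon$, as Hutchinson's estimator does. The same obstruction governs spectral sums of sparse matrices and short cycles in sparse graphs.

Our bounds do not determine that power. The constant $C$ is large and depends on $\eta$, so the exponent $c$ in Corollary 1 is far below the exponent $1$ of Hutch++. It remains open whether reading the program can improve on the cost $s/\epsilon$ at moderate accuracy.
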